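# Varying-coefficient quantile regression decouples into separate denoising problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a varying-coefficient model, one response is observed at each index point, while $p$ coefficient functions are unknown there and each may have its own clustered pattern. We show that, for well-conditioned random covariates, the problem separates across coefficients, both statistically and computationally. Given any finitely supported prior for each coefficient, a one-pass algorithm with $p$ separate sets of weights has risk at most a constant times the sum of the $p$ single-coefficient risk bounds. The loss is squared error truncated at the noise level, and the truncation is necessary. The constant does not depend on $p$, on the size of the signal, or on how the patterns overlap. As a consequence, polygonal clusters in the plane can be estimated in polynomial time at the parametric rate up to logarithms, with $p$ nearly as large as $n$. The K-nearest neighbors fused Lasso can be inconsistent once $p$ is of order $\sqrt n$.

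**Keywords:** Varying coefficients, Quantile regression, Clustered patterns, Oracle inequality, Multiplicative weights

## 1 Introduction

The effect of a risk factor on a health outcome can change with age, with place of residence, and with the part of the outcome distribution under study. Different risk factors seldom change together. One effect may be constant within regions, another may vary smoothly, and many may be absent. Varying-coefficient (VC) models [1] allow for all of these possibilities.

We study the VC quantile model
$$
y_i=\sum_{j=1}^p x_{ij}\,\beta_j^o(z_i)+\epsilon_i,\qquad P(\epsilon_i\le 0\mid x_i,z_i)=\tau(z_i),\qquad i=1,\dots,n, \tag{1}
$$
where the index $z_i$ lies in an arbitrary space and the level $\tau(\cdot)$ is known. Park, Lee and Hong [2] take $z_i=(t_i,\tau_i)$, an age paired with a random quantile level. Building on [3,4], they fit a fused Lasso on the K-nearest neighbors (KNN) graph of these points. Under eigenvalue conditions on an $n\times np$ design, they obtain the rate $s\log(np)/n$. Here $s$ counts the edges across which a coefficient changes, summed over coefficients.

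Their setting raises a more basic question, since each index point carries $p$ unknowns and one measurement. Is it harder to recover $p$ unrelated patterns from their mixture than to recover each pattern from direct noisy observations?

Suppose, for example, that each coefficient jumps across its own triangle in a planar domain. There are then $O(p)$ free parameters. A bound in terms of $s$ needs $n\gg p^2$, because one triangle typically cuts order $\sqrt n$ edges. A single partition for all coefficients can have order $p^2$ cells, with $p$ parameters in each. A search over all combinations of triangles takes time exponential in $p$.

For one coefficient, cut-size rates are attainable on general graphs [5], and recursive partitions exploit the shape of the boundaries [6,7]. Xu, Fan and Negahban [8] extend cut-size rates to general losses under a restricted convexity condition. That condition fails in (1) when $p\ge2$, since a perturbation at node $i$ orthogonal to $x_i$ leaves the loss unchanged. Klopp and Pensky [9] obtain nearly minimax rates for sparse VC models with smooth coefficients, using a block Lasso in a fixed basis. Guarantees for covariance scanning [10], snapshot imaging [11] and sparse online learning [12] involve the size of the signal or of the gradients. This size matters in (1), because the errors in the other $p-1$ coefficients act as noise, of an unknown magnitude that varies with $z$.

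Our method uses several known ideas. The target bound is the index of resolvability of Barron and Cover [13]. Coordinatewise weights with second-order corrections come from online learning [14,15]. Promoting candidates after a large residual recalls Winnow [16], and solving an inverse problem through denoisers recalls approximate message passing [17]. The new step is to let the same weights predict the size of the current error at each index point. We know of no earlier method with the guarantee of Theorem 1.

The main properties are as follows.

1. The risk is bounded by a sum of single-coefficient complexities, for arbitrary priors and with no extra logarithm.
2. Computation is also a sum over coefficients.
3. No restricted eigenvalue, cluster size or sample size condition is imposed, and the errors need no moments.
4. Zero, polygonal, convex and smooth patterns are handled together in polynomial time, at minimax rates up to logarithms.

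Section 2 gives the method, its guarantees and its computation. Section 3 gives lower bounds and a comparison with the KNN fused Lasso. Section 4 concludes, and the proofs are in the Appendix.

## 2 Varying-coefficient quantile model via coefficientwise weights

For each $j$, choose a finite family $\mathcal F_j$ of candidate functions and a prior $\pi_j$ on it. Let $\sigma$ be the noise scale of Assumption 1 below, and put $\chi(u)=\max\{-1,\min\{u,1\}\}$. The positive constants $a,r_0,\nu,q,\eta,\gamma$ are specified in Appendix A.

Set $\pi_{1j}=\pi_j$. For $i=1,\dots,n$, let $\mu_j$ be the law of $f(z_i)$ when $f\sim\pi_{ij}$, let $\mathrm{med}_j$ be a median of $\mu_j$, and perform three steps.

**Scale.** Let $r$ be the smallest of $r_0\sigma,2r_0\sigma,4r_0\sigma,\dots$ for which the functions $w_j(v)=\chi\{(v-\mathrm{med}_j)/r\}$ satisfy
$$
\sum_{j=1}^p\int w_j^2\,d\mu_j\le a. \tag{2}
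$$

**Fit.** Put $\bar w_j=\int w_j\,d\mu_j$, $u_j(v)=w_j(v)-\bar w_j$ and $b_j=\mathrm{med}_j+r\bar w_j$. From the residual, compute
$$
\psi=\tau(z_i)-1\{y_i-x_i^\top b\le0\},\qquad \xi=1\{|y_i-x_i^\top b|>\nu r\}-q.
$$

**Update.** With $Z_{ij}$ the normalizing constant, set
$$
\pi_{i+1,j}(f)=\frac{\pi_{ij}(f)\,e^{\ell_{ij}(f(z_i))}}{Z_{ij}},\qquad 
\ell_{ij}(v)=\chi\{\eta\,\psi\,x_{ij}\,u_j(v)\}+\gamma\,\xi\,u_j(v)^2. \tag{3}
$$

Let $\hat\beta^{(i)}$ be a draw from $\pi_{i1}\otimes\dots\otimes\pi_{ip}$. The estimate at node $i$ is $\hat\beta^{(i)}(z_i)$. The estimate of the whole coefficient function is $\hat\beta=\hat\beta^{(I)}$, where $I$ is uniform on $\{1,\dots,n\}$. Thus $\hat\beta_j\in\mathcal F_j$, so the estimate is clustered whenever the candidates are.

The first term in (3) is a gradient step for the check loss. It is useful only when $r$ matches the current error, and the second term covers the other cases. When $r$ is too small, large residuals move weight to distant candidates. When $r$ is too large, small residuals remove weight from them.

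### 2.1 Notations

For scalars or vectors, let
$$
d(v,w)=\min\{1,\|v-w\|^2/\sigma^2\},
$$
where $\|\cdot\|$ is the Euclidean norm. The risk of the method is
$$
\mathrm{Risk}=\frac1n\sum_{i=1}^nE\,d\{\hat\beta^{(i)}(z_i),\beta^o(z_i)\}.
$$
If the $z_i$ are i.i.d., this equals $E\,d\{\hat\beta(Z),\beta^o(Z)\}$ for a new index $Z$, because $\hat\beta^{(i)}$ is independent of $z_i$. We write $A\lesssim B$ when $A\le CB$ for a constant $C$.

### 2.2 Theoretical properties

The observations are independent, and the $z_i$ may be deterministic.

**Assumption 1.** There are positive constants $\sigma,\underline f,\bar f$ such that the distribution function $F_i$ of $\epsilon_i$ given $(x_i,z_i)$ satisfies
$$
\underline f\min\{|u|/\sigma,1\}\le|F_i(u)-\tau(z_i)|\le\bar f\,|u|/\sigma\qquad\text{for all }u.
$$
Also, $P(|\epsilon_i|>u\sigma\mid z_i)\le h(u)$ for a fixed function $h$ with $h(u)\to0$ as $u\to\infty$.

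**Assumption 2.** There is $\kappa>0$ such that, for all $v\in\mathbb R^p$,
$$
E\{(x_i^\top v)^2\mid z_i\}\le\|v\|^2,\qquad E\{|x_i^\top v|\mid z_i\}\ge\kappa\|v\|.
$$

The first part of Assumption 1 follows from the density condition in [2]. The second part asks only for uniform tightness, so heteroscedastic Cauchy errors are allowed. Assumption 2 is a small-ball condition [18]. After rescaling, it holds if $E(x_ix_i^\top\mid z_i)$ has eigenvalues bounded above and below and the linear forms have bounded conditional kurtosis. It allows an intercept, centered binary covariates and $p>n$.

Define the complexity of the $j$th coefficient by
$$
\mathcal C_j=\min_{f\in\mathcal F_j}\Big[\sum_{i=1}^nE\,d\{f(z_i),\beta_j^o(z_i)\}+\log\frac1{\pi_j(f)}\Big].
$$
Then $\mathcal C_j/n$ is the usual resolvability bound for estimating $\beta_j^o$ alone.

**Theorem 1.** *Under Assumptions 1 and 2, for all $n$, $p$, $\beta^o$ and priors $\pi_1,\dots,\pi_p$,*
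$$
\mathrm{Risk}\le\frac Cn\sum_{j=1}^p\mathcal C_j,
$$
*where $C$ depends only on $\underline f,\bar f,h$ and $\kappa$.*

This is the bound one would seek from a penalized search over the $\prod_j|\mathcal F_j|$ joint models. The algorithm stores only $\sum_j|\mathcal F_j|$ weights. Neither the candidates nor $\beta^o$ need be bounded.

The next theorem restates the bound in terms of minimax risks. Suppose the $z_i$ are i.i.d., and let $\mathcal B$ be a class of functions. Let $\mathfrak M_m(\mathcal B)$ be the minimax value of $E\{\hat f(Z)-f(Z)\}^2/\sigma^2$ over $f\in\mathcal B$, given $m$ direct observations $f(z_l)+N(0,\sigma^2)$.

**Theorem 2.** *Let $\mathcal B_1,\dots,\mathcal B_p$ be any classes with $S_j=\sum_{m=0}^{n-1}\mathfrak M_m(\mathcal B_j)<\infty$, and let $1\le k\le p$. Under Assumptions 1 and 2, there are priors such that*
$$
\mathrm{Risk}\lesssim\frac1n\sum_{j:\,\beta_j^o\ne0}S_j+\frac{k\log(ep/k)}n
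$$
*whenever $\beta_j^o\in\mathcal B_j\cup\{0\}$ for all $j$ and at most $k$ coefficients are nonzero.*

If $\mathfrak M_m(\mathcal B_j)$ is of order $m^{-\rho}$ with $\rho<1$, then $S_j/n$ is of order $\mathfrak M_n(\mathcal B_j)$. For nonparametric classes, the cost of the VC model is therefore at most the sum of the denoising costs plus the cost of variable selection.

We now turn to clustered patterns in the plane. Fix $R\ge1$ and a positive integer $\bar\alpha$, and put $L=\log(2npR)$. Consider coefficients on $[0,1]^2$ that are bounded by $R\sigma$ and belong to one of four types.

| Type | Description of $\beta_j^o$ | Cost $\Gamma_j$ |
|---|---|---|
| Zero | Identically zero | $0$ |
| Polygonal | Constant on each region left by $k_j\ge1$ segments with disjoint relative interiors | $k_j\log(2k_j)\,L$ |
| Convex | One value on a convex set and another outside it | $n^{1/3}L^{4/3}$ |
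| Smooth | $\beta_j^o/\sigma$ is in the unit Hölder ball of order $\alpha_j\le\bar\alpha$ | $n^{1/(\alpha_j+1)}L^{\alpha_j/(\alpha_j+1)}$ |

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that the $z_i$ are i.i.d. with a bounded density on $[0,1]^2$. With the prior of Section 2.3, the method uses a number of operations polynomial in $n$, $p$ and $R$, and*
$$
\mathrm{Risk}\lesssim\frac1n\Big(1+\sum_{j=1}^p\Gamma_j\Big).
$$
*The constant also depends on $\bar\alpha$ and the density bound. The types, the $k_j$ and the $\alpha_j$ need not be known.*

In the triangle example the risk is $O(pL/n)$. Up to the factor $L$, this is the parametric rate for estimating the values on $p$ known triangles.

The bound also controls the detection of boundaries. Take a graph on the $z_i$ with maximum degree $\Delta_G$, and suppose that every nonzero edge difference is at least $\vartheta\sigma$, with $\vartheta\le1$. Declare a jump when the estimated difference exceeds $\vartheta\sigma/2$. All $p$ decisions on an edge are correct if both of its ends have error below $\vartheta\sigma/4$. Hence the expected number of edges with any wrong decision is at most $16\Delta_G\vartheta^{-2}n\,\mathrm{Risk}$.

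Theorem 1 also gives the cut-size rate of [2], in the loss $d$, without a restricted eigenvalue condition.

**Corollary 1.** *Let $z_1,\dots,z_n$ be the nodes of a connected graph with incidence matrix $H$. Suppose that Assumptions 1 and 2 hold, $|\beta_j^o|\le R\sigma$, and $p_0$ coefficients are nonzero. Put $s=\sum_j\|H\beta_j^o\|_0$. There is a prior, not depending on $s$ or $p_0$, for which $\mathrm{Risk}\lesssim(1+p_0+s)L/n$ and the cost is polynomial in $n$, $p$ and $R$.*

### 2.3 Sum–product algorithm

By (3),
$$
\pi_{ij}(f)\propto\pi_j(f)\prod_{m<i}e^{\ell_{mj}(f(z_m))}.
$$
This is a posterior for denoising one function, with one likelihood factor per index point. The method needs only its marginal at $z_i$, together with the final draws. Any prior for which such posteriors are tractable therefore gives a tractable VC estimator, through $np$ marginal computations.

**The prior for Theorem 3.** Divide the square into $n\times n$ pixels. A *cell* is a nonempty set of pixels whose centers are cut out by at most four open or closed half-planes. There are $O(n^{16})$ cells. A *split* is a partition of a cell into two cells. Let $\mathcal P$ be the set of polynomials of degree below $\bar\alpha$ with coefficients in $\{\sigma m/n:m\in\mathbb Z,\ |m|\le n^2R\}$.

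With probability $1-1/(2p)$, the prior returns the zero function. Otherwise it grows a tree from the whole square. At each cell it stops with probability $1/2$, or with probability one if no split exists, and assigns the cell a uniform element of $\mathcal P$. If it does not stop, it chooses a uniform split and continues independently in both parts.

**Computing the weights.** Let $W(A)$ be the expected product of the likelihood factors in cell $A$, for a tree grown from $A$. Then
$$
W(A)=\frac12\operatorname*{avg}_{P\in\mathcal P}\prod_{m<i:\,z_m\in A}e^{\ell_{mj}(P(z_m))}+\frac12\operatorname*{avg}_{\text{splits }(A',A'')}W(A')W(A''),
$$
with the first average alone if no split exists. This is a tree-weighting recursion [19] on polynomially many cells. Inserting the factor $1\{f(z_i)=v\}$ for each of the at most $|\mathcal P|$ possible values gives the marginal. Draws are made from the root downward, and (2) needs $O(L)$ doublings.

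## 3 Lower bounds and comparison with the KNN fused Lasso

In this section $z_i$ is uniform on $[0,1]^2$, the $x_{ij}$ are independent random signs, and $\epsilon_i\sim N(0,1)$, all independently. We take $\tau\equiv1/2$ and $\sigma=1$. Assumptions 1 and 2 then hold with absolute constants.

**Theorem 4.** *(i) Suppose that all $p$ coefficients are polygonal with at most $k$ segments ($k\ge4$), or all are convex, or all are smooth of order $\alpha$. The minimax value of $E\,d\{\hat\beta(Z),\beta^o(Z)\}$ is at least a constant times*
$$
\min\{1,\,pk/n\},\qquad\min\{1,\,pn^{-2/3}\},\qquad\min\{1,\,pn^{-\alpha/(\alpha+1)}\},
$$
*respectively.*

*(ii) For $p\le n$, there are two-element families $\mathcal F_j$ such that*
$$
\inf_{\hat\beta}\ \sup_{\beta_j^o\in\mathcal F_j}E\|\hat\beta(Z)-\beta^o(Z)\|^2\gtrsim\frac{p^2}{n\log(1+p)}.
$$

Part (i) shows that the rates in Theorem 3 are optimal up to logarithms, including their dependence on $p$. In part (ii), uniform priors give $\sum_j\mathcal C_j\le p\log2$. So no estimator satisfies Theorem 1 for the untruncated loss.

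The estimator of [2] minimizes the check loss plus $\lambda\sum_j\|H\beta_j\|_1$, where $H$ is the incidence matrix of the KNN graph.

**Theorem 5.** *Let $p=2m$ with $m\ge2^{12}\sqrt n$. Divide the square into equal vertical strips $A_1,\dots,A_m$, and let $\beta^o_{2l-1}=\beta^o_{2l}=1_{A_l}$. For every $1\le K<n$ and every $\lambda>0$, possibly chosen from the data, any KNN fused Lasso solution $\tilde\beta$ satisfies*
$$
\frac1n\sum_{i=1}^nE\,d\{\tilde\beta(z_i),\beta^o(z_i)\}\ge\frac1{320}.
$$

When $p$ is of order $\sqrt n$, Theorem 3 gives risk $O(n^{-1/2}\log n)$ on the same example.

## 4 Conclusion

Under a population condition on the covariates, the $p$ patterns in a VC quantile model can be estimated at the sum of their separate statistical and computational costs. A tractable prior for one kind of pattern can thus be used for any number of coefficients, alongside priors for other kinds.

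The results are theoretical. The constants are very conservative, and the polynomial in Theorem 3 has high degree. The tuning constants use the bounds in Assumptions 1 and 2, so the noise scale must be known up to a constant factor. Assumption 1 also excludes levels close to a gap in the conditional distribution. Adapting to an unknown noise scale that varies widely with $z$, and allowing priors that link different coefficients, remain open.

## Appendix A: Additional notations

The assumptions imply $\underline f\le\min\{\tau(z_i),1-\tau(z_i)\}\le1/2$ and $\kappa\le1$. Put
$$
q=\frac{\kappa^2\underline f}8,\quad\gamma=\frac q{40},\quad\eta=\frac{\gamma q}{20},\quad c_0=\frac{\kappa^4\underline f}{16},\quad\nu=\frac{\kappa\eta c_0}2,\quad a=\frac{q\nu^2}{16},\quad r_0=\frac{2T}\nu,
$$
where $T\ge1$ satisfies $h(T)\le q/4$. In all proofs we rescale so that $\sigma=1$.

## Appendix B: Technical proofs

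**Proof of Theorem 1.** Fix $f_j\in\mathcal F_j$ attaining $\mathcal C_j$. By (3),
$$
\sum_{i=1}^n\sum_{j=1}^p\{\ell_{ij}(f_j(z_i))-\log Z_{ij}\}=\sum_{j=1}^p\log\frac{\pi_{n+1,j}(f_j)}{\pi_j(f_j)}\le\sum_{j=1}^p\log\frac1{\pi_j(f_j)}.
$$
Take expectations and apply Lemma 1 below at each step, with $\theta_j=f_j(z_i)$. This gives
$$
c\,n\,\mathrm{Risk}\le\sum_j\log\frac1{\pi_j(f_j)}+C\sum_{i,j}E\,d\{f_j(z_i),\beta_j^o(z_i)\},
$$
which proves the theorem. ∎

The following lemma says that every step raises the total log weight of the truth in proportion to the current loss, whatever the current weights are.

**Lemma 1.** *Condition on $z_i$ and on the first $i-1$ observations. Put $\beta=\beta^o(z_i)$ and $\mu=\mu_1\otimes\dots\otimes\mu_p$. For every $\theta\in\mathbb R^p$,*
$$
E\sum_j\{\ell_{ij}(\theta_j)-\log Z_{ij}\}\ge c\int d(v,\beta)\,d\mu(v)-C\sum_jd(\theta_j,\beta_j),
$$
*where $c,C>0$ depend only on $\underline f,\bar f,h,\kappa$.*

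**Proof.** Drop the index $i$. Write $u(v)=(u_j(v_j))_{j\le p}$ and
$$
\delta=\beta-b,\qquad D=\|u(\beta)\|^2,\qquad V_j=\int u_j^2\,d\mu_j,\qquad V=\sum_jV_j.
$$
Put $g=E(\psi x)$ and $\bar\xi=E\xi\in[-q,1]$. The residual is $\epsilon+x^\top\delta$.

*Step 1: consequences of the choice of scale.* By (2), $V\le a$ and $|\bar w_j|\le\sqrt a\le1/2$, so $|u_j|\le3/2$.

If $|v_j-\mathrm{med}_j|\le r$, then $u_j(v_j)=(v_j-b_j)/r$. Otherwise $1/2\le|u_j(v_j)|\le|v_j-b_j|/r$. Hence
$$
\|u(v)\|\le\|v-b\|/r,\qquad\text{and}\qquad u(v)=(v-b)/r\ \text{ if }\ \|u(v)\|<1/2. \tag{4}
$$

Zero is a median of $w_j$, so the Cauchy–Schwarz inequality gives $\bar w_j^2\le\frac12\int w_j^2\,d\mu_j$. Thus $V\ge\frac12\sum_j\int w_j^2\,d\mu_j$. If $r>r_0$, then (2) fails at $r/2$, and $\chi(2t)^2\le4\chi(t)^2$ yields $V>a/8$. If $r=r_0$, we can use (4) and $r_0\ge2$. In both cases, for all $v$,
$$
d(v,b)\le r_0^2\|u(v)\|^2+8V/a.
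$$
Since $d(v,\beta)\le2d(v,b)+2d(\beta,b)$, it follows that
$$
d(\beta,b)+\int d(v,\beta)\,d\mu(v)\lesssim D+V. \tag{5}
$$

*Step 2: the sign of the residual.* Assumption 2 and the Cauchy–Schwarz inequality give
$$
P(|x^\top\delta|\ge\kappa\|\delta\|/2)\ge\kappa^2/4. \tag{6}
$$
The conditional mean $E(\psi\mid x)=\tau-F(-x^\top\delta)$ has the sign of $x^\top\delta$. Its absolute value lies between $\underline f\min\{|x^\top\delta|,1\}$ and $\min\{1,\bar f|x^\top\delta|\}$. Therefore
$$
g^\top\delta\ge c_0\min\{\|\delta\|,1\}\|\delta\|,\qquad\|g\|\le\min\{1,\bar f\|\delta\|\}. \tag{7}
$$

*Step 3: the size of the residual.* We claim that
$$
\bar\xi\ge q\ \text{ if }\ \|\delta\|\ge2\nu r/\kappa,\qquad\bar\xi\le-q/2\ \text{ if }\ \|\delta\|^2\le ar^2. \tag{8}
$$
In the first case, (6) gives $|x^\top\delta|\ge\nu r$ with probability at least $\kappa^2/4$. Given $x$, the error is nonzero and has the sign of $x^\top\delta$ with probability at least $\underline f$. So $P(|\epsilon+x^\top\delta|>\nu r)\ge2q$.

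In the second case, $\nu r/2\ge T$ and Chebyshev's inequality give
$$
P(|\epsilon+x^\top\delta|>\nu r)\le h(T)+4a/\nu^2\le q/2.
$$

*Step 4: expansion of the update.* We use $|\chi(t)-t|\le t^2/4$ for all $t$, and $e^t\le1+t+t^2$ for $t\le3/2$. Since $\ell_j\le3/2$ and $\int u_j\,d\mu_j=0$,
$$
\log Z_j\le\int(\ell_j+\ell_j^2)\,d\mu_j\le(\gamma\xi+3\eta^2x_j^2+5\gamma^2)V_j.
$$
Now $Ex_j^2\le1$ and $3\eta^2+5\gamma^2\le\gamma q/4$. Hence
$$
E\sum_j\{\ell_j(\theta_j)-\log Z_j\}\ge Q(u(\theta)), \tag{9}
$$
where
$$
Q(u)=\eta g^\top u+\gamma\bar\xi(\|u\|^2-V)-\frac{\eta^2}4\|u\|^2-\frac{\gamma q}4V.
$$

*Step 5: the gain at the truth.* We show that
$$
Q(u(\beta))\ge\frac{\gamma q}4(D+V). \tag{10}
$$

Suppose first that $\sqrt D\ge2\nu/\kappa$. By (4) and (8), $\bar\xi\ge q$. Also $V\le a\le D/4$. If $D<1/4$, then $g^\top u(\beta)\ge0$ by (4) and (7). If $D\ge1/4$, then $g^\top u(\beta)\ge-\sqrt D\ge-2D$. Thus
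$$
Q(u(\beta))\ge\Big(-2\eta+\frac34\gamma q-\frac{\eta^2}4-\frac{\gamma q}{16}\Big)D\ge\frac{\gamma q}2D,
$$
which implies (10).

Suppose next that $\sqrt D<2\nu/\kappa=\eta c_0$. Then $u(\beta)=\delta/r$ by (4). As $\eta c_0r\ge1$, (7) gives
$$
\eta g^\top u(\beta)\ge\eta c_0\min\{rD,\sqrt D\}\ge D.
$$
Moreover, $\bar\xi(D-V)\ge-D+qV/2$. For $D\le a$, this follows from (8). For $D>a$, it follows from $D-V\ge0$ and $\bar\xi\ge-q$. Therefore
$$
Q(u(\beta))\ge(1-\gamma-\eta^2/4)D+\gamma qV/4,
$$
which again implies (10).

*Step 6: replacing the truth by $\theta$.* Let $\zeta=u(\theta)-u(\beta)$. Since $|\zeta_j|\le\min\{2,|\theta_j-\beta_j|\}$, we have $\|\zeta\|^2\le4\sum_jd(\theta_j,\beta_j)$. By (5) and (7), $\|g\|\lesssim\sqrt{D+V}$. Expanding the quadratic $Q$ and using (10),
$$
Q(u(\theta))\ge Q(u(\beta))-C\sqrt{D+V}\,\|\zeta\|-\|\zeta\|^2\ge\frac{\gamma q}8(D+V)-C'\|\zeta\|^2.
$$
Together with (5) and (9), this proves the lemma. ∎

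**Proof of Theorem 2.** We bound a covering number by an information argument of Haussler and Opper [20]. Fix $j$ and put $B=S_j/2+3$. Suppose that $\mathcal B_j$ contains $M=\lfloor e^B\rfloor$ functions with $nE\,d\{f(Z),f'(Z)\}>9B$ for all distinct pairs. Let $\mathcal I$ be the mutual information between a uniformly chosen one of them and $n$ direct observations.

Code each observation by a Gaussian density centered at a nearly minimax estimate from the preceding observations. The average Kullback–Leibler divergence from this code bounds $\mathcal I$, so $\mathcal I\le S_j/2$.

On the other hand, let $p_f$ be the joint density of the observations. For distinct $f,f'$,
$$
\int\sqrt{p_fp_{f'}}=\big(Ee^{-\{f(Z)-f'(Z)\}^2/8}\big)^n\le e^{-nE\,d\{f(Z),f'(Z)\}/9}\le e^{-B}.
$$
Using $\sum_lt_l\le(\sum_l\sqrt{t_l})^2$ and Jensen's inequality,
$$
\mathcal I=\log M-\frac1M\sum_fE_f\log\sum_{f'}\frac{p_{f'}}{p_f}\ge\log M-2\log(1+Me^{-B})>S_j/2.
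$$
This is a contradiction.

A maximal separated subset of $\mathcal B_j$ therefore has fewer than $e^B$ elements, and it approximates every member with $nE\,d\le9B$. Give the zero function mass $1-k/(2p)$, and spread the remaining mass uniformly on this subset. Then $\mathcal C_j\le10B+\log(2p/k)$ if $\beta_j^o\ne0$, and $\mathcal C_j\le k/p$ otherwise. Apply Theorem 1. ∎

**Proof of Theorem 3.** The computation was described in Section 2.3. Since the risk is at most one, we may assume that $n$ exceeds a constant and that every $\Gamma_j\le n$. A labelled tree with $m$ leaves has prior mass at least $e^{-CmL}$. We bound $\mathcal C_j$ for each type and apply Theorem 1.

*Zero.* Here $\mathcal C_j\le1/p$.

*Polygonal.* Restrict the partition of Lemma 2 below to the pixel centers and discard empty parts. This gives a tree of cells with $O(k_j\log2k_j)$ leaves. Label each leaf by the value of $\beta_j^o$ in the interior of its trapezoid, rounded to a multiple of $1/n$. The error is at most $1/n$ on every pixel that meets no segment. The other pixels have total area $O(k_j/n)$. Hence $\mathcal C_j\lesssim k_j\log(2k_j)L$.

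*Convex.* A planar convex body has an inscribed $m$-gon containing at least the fraction $\frac m{2\pi}\sin\frac{2\pi}m=1-O(m^{-2})$ of its area [21]. The polygonal case then gives $\mathcal C_j\lesssim m\log(2m)L+n/m^2$. Take $m=\lceil(n/L^2)^{1/3}\rceil+2$.

*Smooth.* Split the pixels according to an $m\times m$ grid of squares, and use a Taylor polynomial with rounded coefficients on each part. The uniform error is $O(m^{-\alpha_j}+1/n)$, so $\mathcal C_j\lesssim m^2L+nm^{-2\alpha_j}$. Take $m=\lceil(n/L)^{1/(2\alpha_j+2)}\rceil$. ∎

The next lemma is the planar construction of Paterson and Yao [22]. We include the proof because we need every intermediate part to have at most four sides. A trapezoid means a set $\{s\le t_1<s',\ l(t_1)\le t_2<l'(t_1)\}$ with $l\le l'$ affine on $[s,s']$.

**Lemma 2.** *Given $k\ge1$ segments in the square with disjoint relative interiors, $[0,1)^2$ can be split recursively into two trapezoids at a time so that there are $O(k\log2k)$ final parts and no segment meets the interior of a final part.*

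**Proof.** Vertical lines through the endpoints give at most $2k+1$ slabs. Group them into a balanced binary tree of slabs, of depth $O(\log2k)$. The segments that span a slab do not cross, so they divide it into trapezoids.

First cut the square along the segments that span it. Whenever a segment meets the interior of a trapezoid of a slab $S$, split that trapezoid by the line between the children of $S$. Then cut each half along the segments that meet its interior and span that child. The resulting pieces are trapezoids of the children. The process stops by the bottom level, where every segment entering a slab spans it.

A segment meeting the interior of a trapezoid of $S$ has an endpoint strictly between the sides of $S$. It meets the interior of no other trapezoid of $S$. At each depth it is therefore involved with at most two trapezoids, and it accounts for at most two splits in each. ∎

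**Proof of Corollary 1.** List the nodes in depth-first order. A function $f$ changes at most $2\|Hf\|_0$ times along this list [23, Lemma 1]. Use the fixed-share prior [24] along the list: start at zero and, at each node with probability $1/(2np)$, redraw the value uniformly from $\{m/n:|m|\le\lceil nR\rceil\}$. Rounding $\beta_j^o$ to this grid gives
$$
\mathcal C_j\lesssim\big(\|H\beta_j^o\|_0+1\{\beta_j^o\ne0\}\big)L+1/p.
$$
Apply Theorem 1. The marginals and draws come from the forward–backward recursion. ∎

**Proof of Theorem 4.** (i) Consider $\beta_j=\beta_{j0}+\sum_l\omega_{jl}\phi_{jl}$ with $\omega_{jl}\in\{0,1\}$ and $\phi_{jl}\ge0$. Suppose that the supports are disjoint for each fixed $j$, that $nE\phi_{jl}(Z)^2\le1$, and that $\sum_{j,l}\phi_{jl}^2\le1$ everywhere.

Clipping $\hat\beta_j$ to $[\beta_{j0},\beta_{j0}+\sum_l\phi_{jl}]$ does not increase the loss, and it makes the truncation inactive. Changing one $\omega_{jl}$ gives Kullback–Leibler divergence at most $1/2$. By Assouad's lemma [25], under uniform $\omega$ every estimator misclassifies each bit with probability bounded below. The minimax risk is thus at least $c\sum_{j,l}E\phi_{jl}(Z)^2$. We use three constructions.

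* *Polygonal.* Take indicators of $p\lfloor k/4\rfloor$ disjoint rectangles, $\lfloor k/4\rfloor$ per coefficient, each of area $\frac12\min\{1/n,1/(p\lfloor k/4\rfloor)\}$.
* *Convex.* Let $m=\lceil4n^{1/3}\rceil$. Let $\beta_{j0}$ be the indicator of a regular $m$-gon inscribed in a circle of radius between $1/4$ and $1/2$, and let $\phi_{jl}$ be the indicators of the $m$ circular caps. Adding any set of caps preserves convexity. Each cap has area of order $m^{-3}$, and at most $1/n$. The caps lie in an annulus of width $O(m^{-2})$, so order $\min\{p,m^2\}$ coefficients can use disjoint concentric annuli.
* *Smooth.* Let $m=\lceil n^{1/(2\alpha+2)}\rceil$. In each of $\min\{p,\lfloor m^{2\alpha}\rfloor\}$ coefficients, place smooth bumps of height $cm^{-\alpha}$ on the squares of an $m\times m$ grid.

These give the three stated bounds.

(ii) Let $m=p/\{4\log(1+p)\}$, let $A$ have area $m/n$, and take $\beta_j^o=\omega_j1_A$ with $\omega$ uniform on $\{0,1\}^p$. An observation in $A$ carries at most $\frac12\log(1+p)$ nats about $\omega$, and the others carry none. So the mutual information is at most $p/8$.

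If an estimate of $\omega$ has average bit error rate $\varepsilon$, the mutual information is at least $p\{\log2-h_2(\varepsilon)\}$, where $h_2$ is the binary entropy. Hence $\varepsilon\ge1/4$. Estimate $\omega_j$ by rounding the average of $\hat\beta_j$ over $A$. Each wrong bit forces integrated squared error at least $m/(4n)$, so the risk is at least $pm/(16n)$. ∎

**Proof of Theorem 5.** Every node has degree between $K$ and $7K$ almost surely, since a point in the plane is among the $K$ nearest neighbors of at most $6K$ others. Call a node $i$ in $A_l$ *exposed* if $x_{i,2l-1}=-x_{i,2l}$ and at most a quarter of its edges stay in $A_l$.

We first count the exposed nodes. Put $\rho=32\sqrt{K/n}$. The expected number of other points within distance $\rho$ of $z_i$ and in the same strip is at most $2n\rho/m\le K/64$.

If $\rho\le\sqrt2$, the ball of radius $\rho$ about $z_i$ covers area at least $\rho^2/2$ of the square. It then contains a binomial number of other points, with mean at least $256K$. By Chebyshev's inequality, the $K$th neighbor lies beyond distance $\rho$ with probability at most $1/64$. For $\rho>\sqrt2$ this probability is zero.

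The expected number of edges within strips is therefore at most $nK/32$. On average, at most $n/4$ nodes have more than a quarter of their edges within their strip. The signs are independent of the graph, so the expected number of exposed nodes is at least $3n/8$.

Call node $i$ *accurate* if $\|\tilde\beta(z_i)-\beta^o(z_i)\|<1/2$, and let $N$ be the number of inaccurate nodes. Suppose that $i$ is exposed and accurate, with $z_i\in A_l$. Lower $\tilde\beta_{2l-1}(z_i)$ and $\tilde\beta_{2l}(z_i)$ by the same small $t>0$. The fitted values do not change. The penalty falls by $2\lambda t$ on each edge to an accurate node outside $A_l$, and it rises by at most $2\lambda t$ on each other edge at $i$.

By optimality, at most half of the edges at $i$ lead to accurate nodes outside $A_l$. Hence at least $K/4$ of them lead to inaccurate nodes. The inaccurate nodes have at most $7KN$ edges in total, so there are at most $N+28N$ exposed nodes. Thus $EN\ge3n/232\ge n/80$. Each inaccurate node has loss at least $1/4$, which completes the proof. ∎
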